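# Eigenvalue decay in Conditional Autoregressive Hilbertian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Conditional Autoregressive Hilbertian process (CARH) is a functional autoregression whose operator $\rho_v$ is selected by an exogenous covariate. Its theory relies on assumptions about the eigenvalues of the conditional covariance operators. These eigenvalues are determined by the model, and we ask what they can be. The covariate lives on the $d$-dimensional torus, the noise covariance is one-to-one, and $\rho_v$ is compact, strictly contractive and $\beta$ times continuously differentiable in $v$.

Suppose that the noise eigenvalues are equivalent to a multiple of $j^{-\alpha}$. If $d<2\beta/(\alpha-1)$, the conditional eigenvalues are equivalent to those of the noise, uniformly in $v$ and for every stationary covariate. If $d\ge 2\beta/(\alpha-1)$ and the covariate satisfies a minorization condition, this fails for a Baire generic family.

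For i.i.d. covariates we find the exact worst-case decay exponent over the families with norm at most $M<1$ and $\beta$-th derivative at most $L$. It depends on $M$ and $L$ themselves. For i.i.d. uniform covariates and Gaussian noise with known covariance, we show that it determines the minimax exponent of prediction. The latter tends to zero as $M\to1$, however smooth the noise.

*Keywords:* Functional data, Covariance operator, Exogenous covariate, Eigenvalue asymptotics, Forecasting

*MSC:* 62M10, 47B06, 62G08

## 1. Introduction

Let $Z=(Z_t,t\in\mathbb Z)$ be a sequence of random curves, viewed as elements of a Hilbert space $H$. The standard model for forecasting it is the Autoregressive Hilbertian process (ARH), $Z_t=\rho Z_{t-1}+\epsilon_t$ (Bosq [3]). Guillas [10] let the operator switch at random between two values. Cugliari [6] let it depend on an observed $d$-dimensional covariate, which gives the CARH process

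$$Z_t=\rho_{V_t}Z_{t-1}+\epsilon_t,\qquad t\in\mathbb Z.\tag{1}$$

Prediction in these models requires the inversion of a covariance operator, so results are stated under conditions on its eigenvalues. The consistency theorem for the projection predictor in [6] assumes that the eigenvalues of the conditional covariance $\Gamma_v$ are geometric. The minimax theory of Mas and Roche [11] for ARH processes is also expressed through the spectrum of the covariance.

For an ARH process, the polynomial decay exponent of this spectrum is that of the noise. For a CARH process there is a second source of variation. Conditioning on $V_t$ leaves $V_{t-1},V_{t-2},\dots$ random, and each of them may send the curve in new directions. How many principal components does the past of the covariate create?

Earlier work treats the two ingredients separately. For a single $\beta$-smooth map $\phi$, the covariance of $\phi(V_0)$ has eigenvalues $O(j^{-1-2\beta/d})$ (Birman and Solomyak [2], Griebel and Li [9]). Eigenvalue decay for Lyapunov equations is studied by Opmeer [13] for time-invariant systems, and by Benner and Breiten [1] for finitely many bilinear terms. In (1), smoothness is used at infinitely many lags at once.

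The answer has two parts. For each fixed smooth family of compact contractions, the decay exponent is at least the smaller of $1+2\beta/d$ and the exponent of the noise. This leads to a sharp critical dimension, below which the spectrum of $\Gamma_v$ is asymptotically that of the noise. Over a ball of such families the behaviour can be polynomially worse. For i.i.d. covariates we compute the worst exponent, which involves the radii of the ball. In the uniform Gaussian case we prove that it governs the best possible rate of prediction.

The closest antecedent we know for this second part is Sarkar, Rakhlin and Dahleh [14]. They give an upper bound for estimating the Hankel matrix of a system with finitely many modes, and its exponent depends on the number of modes and on a stability constant. Here the covariate may be continuous, and the upper and lower exponents agree.

Section 2 sets up the model. Section 3 states the results, and Section 4 works out an example. Appendix A collects tools on operators and Appendix B contains the proofs.

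## 2. The CARH process and its covariance operators

### 2.1. Preliminaries

The space $H$ is real, separable and infinite-dimensional. We write $xy^*$ for the operator $z\mapsto\langle y,z\rangle x$, and keep $\otimes$ for tensor products. The eigenvalues of a positive compact operator are $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $\|X\|_2^2=\mathbb E\|X\|^2$.

The covariate takes values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A bounded covariate in $\mathbb R^d$ can be placed there by rescaling. We fix an integer $\beta\ge1$ and put

$$s=2\beta/d.$$

Let $\mathcal C^\beta$ be the Banach space of $\beta$ times continuously differentiable maps from $\mathbb T^d$ to the compact operators on $H$. Its norm $\|\rho\|_\beta$ is the largest operator norm of a partial derivative of order at most $\beta$. Let $\mathcal O$ be the open subset on which $\sup_v\|\rho_v\|<1$.

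For $0<M<1$ and $L>0$, let $\mathcal S(M,L)$ be the set of $C^\beta$ maps $\phi$ from $\mathbb T^d$ to $H$, or to a Euclidean space, such that for all $v$

$$\|\phi(v)\|\le M,\qquad \sum_{i_1,\dots,i_\beta}\|\partial_{i_1}\cdots\partial_{i_\beta}\phi(v)\|^2\le L^2 .$$

Let $\mathcal R(M,L)$ be the set of $\rho\in\mathcal C^\beta$ such that $v\mapsto\rho_vx$ belongs to $\mathcal S(M,L)$ for every unit vector $x$. This set is bounded in $\mathcal C^\beta$, because derivatives of periodic functions have mean zero.

### 2.2. The model

The following conditions hold throughout.

**Assumptions 2.1.**

1. The sequence $V$ is stationary and $\rho\in\mathcal O$.
2. The $\epsilon_t$ are i.i.d., centered and independent of $V$. Their covariance is $C=\sum_j\sigma_jf_jf_j^*$, where $(f_j)$ is an orthonormal basis and $\sigma_1\ge\sigma_2\ge\dots>0$.
3. $\log\sigma_j/\log j\to-\alpha$ for some $\alpha\in(1,\infty]$.

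The value $\alpha=\infty$ includes geometric decay. The stationary solution of (1) is (see [6])

$$Z_t=\sum_{\ell\ge0}\rho_{V_t}\cdots\rho_{V_{t-\ell+1}}\epsilon_{t-\ell}.\tag{2}$$

### 2.3. Associated operators

Put $\Gamma=\mathbb E[Z_0Z_0^*]$ and $\Gamma_v=\mathbb E[Z_0Z_0^*\mid V_0=v]$. The latter is computed from (2) with a fixed regular conditional law of the covariates. When $V$ is i.i.d. we use the natural version $\Gamma_v=\rho_v\Gamma\rho_v^*+C$.

Let $\mu$ be the law of $V_0$ and $K_\phi=\int\phi\phi^*d\mu$. For $0<q\le1$ define

$$\Phi(q)=\sup_{\phi\in\mathcal S(M,L)}\operatorname{tr}K_\phi^{\,q},\qquad a_*(M,L)=\sup\{b\ge1:\Phi(1/b)<1\}.$$

The exponent $a_*$ involves a single lag of the covariate and does not involve the noise.

**Proposition 2.2.**

1. *We have $a_*>1$ and $\liminf_{u\to0}a_*(uM,uL)\ge1+s$.*
2. *If $\mu$ is uniform, then*
$$\Phi(q)=\sup\Big\{\sum_{k\in\mathbb Z^d}\kappa_k^q:\ \kappa_k\ge0,\ \sum_k\kappa_k\le M^2,\ \sum_k|2\pi k|^{2\beta}\kappa_k\le L^2\Big\},\tag{3}$$
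*and $a_*(M,L)\to1$ as $M\to1$, for every fixed $L$.*
3. *If $\mu$ dominates a positive multiple of Lebesgue measure on some cube, then $a_*<1+s$.*

## 3. Main results

### 3.1. A critical dimension for the covariate

The first result requires neither mixing nor a density.

**Theorem 3.1.** *Let Assumptions 2.1 hold.*

1. *For every $b<\min(\alpha,1+s)$ we have $\sup_v\lambda_j(\Gamma_v)=O(j^{-b})$.*
2. *If $j^\alpha\sigma_j$ has a finite positive limit and $\alpha<1+s$, then*
$$\sup_v\left|\frac{\lambda_j(\Gamma_v)}{\sigma_j}-1\right|\longrightarrow0 .$$

For a converse, the past of the covariate must remain random once its present value is known.

**Assumption 3.2.** There are a cube $Q$, a nonempty set $\mathcal V\subset\mathbb T^d$ and $\gamma>0$ with the following property. For all $\ell\ge1$ and $v\in\mathcal V$, the law of $(V_{-1},\dots,V_{-\ell})$ given $V_0=v$ dominates $\gamma^\ell$ times Lebesgue measure on $Q^\ell$.

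This holds with $\mathcal V=Q$ if $V$ is a Markov chain, the density of $(V_0,V_1)$ is bounded away from zero on $Q^2$, and the density of $V_0$ is bounded on $Q$.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.2 hold, and let $\eta_j\to0$ be any sequence. The families $\rho$ such that*

$$\limsup_{j\to\infty}\ j^{1+s-\eta_j}\inf_{v\in\mathcal V}\lambda_j(\Gamma_v)=\infty$$

*form a dense $G_\delta$ subset of $\mathcal O$.*

Suppose that $\sigma_j$ is equivalent to a multiple of $j^{-\alpha}$ and that Assumption 3.2 holds. Then the two theorems show that the conditional spectra are equivalent to the noise spectrum for every $\rho\in\mathcal O$ if and only if

$$d<\frac{2\beta}{\alpha-1}.$$

Theorem 3.3 also shows that the one-lag bound $O(j^{-1-s})$ is generically false, and that no prescribed factor $j^{o(1)}$ repairs it. In particular, geometric decay of $\lambda_j(\Gamma_v)$ is exceptional in $\mathcal O$, even when the noise eigenvalues are geometric.

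### 3.2. The worst-case spectrum

Theorem 3.1 concerns one family at a time. The uniform statement has a different exponent.

**Theorem 3.4.** *Let Assumptions 2.1 hold and let $V$ be i.i.d. with an arbitrary law $\mu$. Put $a=\min(\alpha,a_*(M,L))$. Then, for every $v$,*

$$\lim_{j\to\infty}\frac1{\log j}\log\sup_{\rho\in\mathcal R(M,L)}\lambda_j(\Gamma_v)=-a .$$

*The same limit holds for $\Gamma$.*

If $\mu$ is a point mass, the process is an ARH. Then $\Phi(q)=M^{2q}$ and $a=\alpha$, whatever $M$ is. If instead $\mu$ has a density bounded away from zero on a cube and $\alpha\ge1+s$, then $a<1+s$. In that case every member of $\mathcal R(M,L)$ has eigenvalues that decay polynomially faster than the supremum over the class. The families used for the lower bound have finite rank, and their rank grows with $j$.

### 3.3. Consequences for prediction

Let

$$\mathfrak R_n=\inf_{\widehat Z}\ \sup_{\rho\in\mathcal R(M,L)}\mathbb E\|\widehat Z-\rho_{V_{n+1}}Z_n\|^2 .$$

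The infimum is over measurable functions of $Z_0,\dots,Z_n,V_1,\dots,V_{n+1}$, which may depend on $C$, $\beta$, $M$ and $L$. For $b>1$ put

$$\theta(b)=\min\Big\{\frac{s}{1+s},\ \frac b{1+b},\ b-1\Big\}.$$

**Theorem 3.5.** *Let Assumptions 2.1 hold, with $V$ i.i.d. uniform on $\mathbb T^d$ and Gaussian noise. Then, with $a$ as in Theorem 3.4,*

$$\mathfrak R_n=n^{-\theta(a)+o(1)} .$$

The first term of $\theta$ is the usual cost of smoothing in $v$. The second is the cost of estimating one row of $\rho$ in noise. The third comes from directions that the sample has not visited.

In classical nonparametric problems the radii of the class affect only constants. Here, by Proposition 2.2, the exponent itself tends to zero as $M\to1$, for all $\beta$, $L$ and $\alpha$. The theorem identifies the exponent only, and the predictor built in its proof is not adaptive.

## 4. An example

Let $H=L^2[0,1]$ and let the $\epsilon_t$ be Brownian motions, so that $\sigma_j\sim(\pi j)^{-2}$. Take $\beta=2$, the order of smoothness used in [6]. The critical dimension is then four. With at most three covariates, $\lambda_j(\Gamma_v)\sim(\pi j)^{-2}$ for every $\rho\in\mathcal O$. With four or more, under Assumption 3.2, the sequence $j^2\lambda_j(\Gamma_v)$ is generically unbounded for $v\in\mathcal V$.

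Now let $V$ be i.i.d. uniform. Suppose that $p\ge2$ frequencies satisfy $|2\pi k|^\beta\le L/M$. Giving each of them the weight $M^2/p$ in (3) yields

$$a_*\le1+\frac{\log(1/M^2)}{\log p}.$$

For $d=1$, $M=0.9$ and $L=36$ we have $p=3$, so $\theta(a)<1/5$. If $M$ and $L$ are multiplied by a small enough constant, then $a=2$ and $\theta(a)=2/3$. Smoothing in $v$ alone would allow the exponent $4/5$.

## Appendix A. Tools on linear operators

The letter $c$ denotes positive constants that may change from line to line. We use three classical facts.

* *Weyl's inequality.* For positive compact operators, $\lambda_{i+j-1}(A+B)\le\lambda_i(A)+\lambda_j(B)$.
* *McCarthy's inequality* [12]. For positive compact operators with a norm-convergent sum and $0<q\le1$, $\operatorname{tr}(\sum A_i)^q\le\sum\operatorname{tr}A_i^q$.
* *The matrix Chernoff bound* [15]. Let $S$ be a sum of independent positive Hermitian $D\times D$ matrices of norm at most $R$, with $\mathbb ES\succeq u\,\mathrm{Id}$. Then $S\succeq(u/2)\mathrm{Id}$ with probability at least $1-De^{-u/(8R)}$.

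For a square integrable $X$ in $H$ and real $N,g>0$, put

$$w_N(X)=\inf_{\dim E\le N}\|\operatorname{dist}(X,E)\|_2,\qquad |X|_g=\sup_{N>0}N^{g/2}w_N(X),$$

where $E$ ranges over deterministic subspaces. Then $w_N(X)^2=\sum_{j>N}\lambda_j(\mathbb EXX^*)$, and hence

$$\lambda_j(\mathbb EXX^*)\le(2/j)\,w_{j/2}(X)^2.\tag{A.1}$$

Adding subspaces gives $w_{\sum N_i}(\sum X_i)\le\sum w_{N_i}(X_i)$. Choosing $N_i$ proportional to $|X_i|_g^\tau$, with $\tau=2/(2+g)$, we obtain

$$\Big|\sum_i X_i\Big|_g^\tau\le\sum_i|X_i|_g^\tau .\tag{A.2}$$

Let $h_i=2^{id}$ for $i\ge0$. Let $\mathcal P_i$ be the space of functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-i}$. These spaces are nested and $\dim\mathcal P_i\le ch_i$. If the vector $\psi_i(v)$ lists an orthonormal basis of $\mathcal P_i$ for Lebesgue measure, then $|\psi_i(v)|^2\le ch_i$.

Taking differences of piecewise Taylor polynomials, we can write each $\rho\in\mathcal C^\beta$ as

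$$\rho=\sum_{i\ge0}\rho^{(i)},\qquad\sup_v\|\rho_v^{(i)}\|\le c\|\rho\|_\beta\,h_i^{-s/2},\tag{A.3}$$

where $\rho^{(i)}$ is a combination of the entries of $\psi_i$ with operator coefficients.

**Lemma A.1.** *For $0<g<s$ there is a constant $A_g$ such that $|\rho_VX|_g\le A_g\|\rho\|_\beta|X|_g$ for every $\rho\in\mathcal C^\beta$ and every joint law of $(V,X)$.*

*Proof.* As $v$ varies, the operators $\rho^{(i)}_v$ map a subspace $E$ into one subspace of dimension at most $ch_i\dim E$. Therefore $|\rho_V^{(i)}X|_g\le c\|\rho\|_\beta h_i^{(g-s)/2}|X|_g$. Sum over $i$ using (A.2). ∎

## Appendix B. Proofs

### Proof of Proposition 2.2

*Proof of 1.* Apply Lemma A.1 with $\rho_v=\phi(v)f_1^*$ and $X=f_1$. By (A.1), $\lambda_j(K_\phi)\le cj^{-1-g}$ uniformly over $\mathcal S(M,L)$, for each $g<s$. So $\Phi(q_0)<\infty$ whenever $1/(1+s)<q_0<1$. Hölder's inequality gives

$$\Phi(uq_0+1-u)\le\Phi(q_0)^uM^{2(1-u)},$$

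which is less than 1 for small $u>0$. Thus $a_*>1$. Replacing $(M,L)$ by $(uM,uL)$ multiplies $\Phi(q_0)$ by $u^{2q_0}$, which gives the second claim.

*Proof of 2.* In the complexification of $H$ we have $K_\phi=\sum_k\widehat\phi_k\widehat\phi_k^{\,*}$, where the $\widehat\phi_k$ are the Fourier coefficients. By Parseval's identity, the weights $\kappa_k=\|\widehat\phi_k\|^2$ are admissible in (3). McCarthy's inequality then bounds $\Phi(q)$ by the right side of (3).

Conversely, by truncation and concavity it suffices to consider finitely supported weights with $\kappa_k=\kappa_{-k}$. Take

$$\phi(v)=\big(\sqrt{\kappa_k}\,(\cos2\pi k\cdot v+\sin2\pi k\cdot v)\big)_k .$$

Then $K_\phi=\operatorname{diag}(\kappa_k)$. Pairing $k$ with $-k$ shows that the squared norms of $\phi$ and of its $\beta$-th derivative are the constants $\sum\kappa_k$ and $\sum|2\pi k|^{2\beta}\kappa_k$. This proves (3).

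Finally, put a small fixed weight $u$ on one nonzero frequency and the weight $M^2-u$ on zero. For each $q<1$, we have $u^q+(M^2-u)^q>1$ when $M$ is close to 1. Hence $a_*\to1$.

*Proof of 3.* Let $S_R=\sum_{0<|k|\le R}|k|^{-d}$. The weights $\kappa_k=c|k|^{-d-2\beta}/S_R$, for $0<|k|\le R$, are admissible when $c$ is small. They satisfy

$$\sum_k\kappa_k^{1/(1+s)}=c^{1/(1+s)}S_R^{s/(1+s)}\longrightarrow\infty\quad\text{as }R\to\infty .$$

Let $\nu$ be a positive multiple of Lebesgue measure on a cube. We may shrink the cube so that its side is $1/r$ with $r$ an integer. If $\phi_0$ is the map built above from these weights, then $\phi(v)=r^{-\beta}\phi_0(rv)$ lies in $\mathcal S(M,L)$. Moreover $\int\phi\phi^*d\nu$ is a fixed multiple of $\operatorname{diag}(\kappa_k)$. Taking $R$ large and using continuity in the exponent, we find a finite-dimensional $\phi\in\mathcal S(M,L)$ and $b\in(1,1+s)$ with

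$$\operatorname{tr}\Big(\int\phi\phi^*d\nu\Big)^{1/b}>1.\tag{B.1}$$

If $\mu\ge\nu$, it follows that $a_*\le b$. ∎

### Proof of Theorem 3.1

Give $(V_0,V_{-1},\dots)$ an arbitrary law, independent of the noise, and define $Z_t$ for $t\le0$ by (2). All the bounds below are uniform in this law. In particular $\|Z_t\|_2\le c$.

Take $0<g<g'<s$ with $|\epsilon_0|_g<\infty$, and let $0<\delta<1/2$. Let $P$ be the projection on $f_1,\dots,f_m$ and put $R_v=(\mathrm{Id}-P)\rho_v$. The family $\rho$ and its derivatives range over a norm-compact set of compact operators. So $\|R\|_\beta\to0$ as $m\to\infty$, and we fix $m$ with $\max(A_g,A_{g'})\|R\|_\beta\le\delta$.

Iterating $Z_t=R_{V_t}Z_{t-1}+P\rho_{V_t}Z_{t-1}+\epsilon_t$ gives $Z_0-\epsilon_0=X'+X''$, where

$$X'=\sum_{\ell\ge1}R_{V_0}\cdots R_{V_{1-\ell}}\epsilon_{-\ell},\qquad X''=\sum_{\ell\ge0}R_{V_0}\cdots R_{V_{1-\ell}}P\rho_{V_{-\ell}}Z_{-\ell-1}.$$

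A variable $Y$ with values in the range of $P$ satisfies $|Y|_{g'}\le m^{g'/2}\|Y\|_2$. Lemma A.1 and (A.2) therefore give $|X'|_g\le c\delta$ and $|X''|_{g'}\le cm^{g'/2}$, with $c$ independent of $\delta$. Thus

$$w_{2N}(Z_0-\epsilon_0)\le c\delta N^{-g/2}+cm^{g'/2}N^{-g'/2}.$$

Under the conditional law given $V_0=v$, the covariance of $Z_0-\epsilon_0$ is $\Gamma_v-C$. Since $\delta$ is arbitrary, (A.1) yields

$$\sup_v\lambda_j(\Gamma_v-C)=o(j^{-1-g}).$$

For $0<u<1$ and $i=\lceil uj\rceil$, Weyl's inequality gives

$$\sigma_j\le\lambda_j(\Gamma_v)\le\sigma_{j-i+1}+\lambda_i(\Gamma_v-C).$$

For part 1 we may assume $b>1$, and we take $g=b-1$. For part 2 we take $g=\alpha-1$, let $j\to\infty$, and then let $u\to0$. ∎

### A construction for the lower bounds

**Lemma B.1.** *Let $K$ be a positive matrix and $b>1$, with $\operatorname{tr}K<1<\operatorname{tr}K^{1/b}$. For every large $J$ there is $\ell=O(\log J)$ such that $\lambda_J(K^{\otimes\ell})\ge J^{-b}$.*

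*Proof.* Choose $q\in(1/b,1)$ with $\operatorname{tr}K^q=1$. The probability vector $(\lambda_i(K)^q)_i$ has entropy $\mathsf h>0$. Fix a small $u>0$. By the law of large numbers, for large $\ell$ at least $\frac12e^{\ell(\mathsf h-u)}$ words of length $\ell$ have product probability at least $e^{-\ell(\mathsf h+u)}$. The corresponding eigenvalues of $K^{\otimes\ell}$ are at least $e^{-\ell(\mathsf h+u)/q}$. Take $\ell=\lceil\log(2J)/(\mathsf h-u)\rceil$ and use $1/q<b$. ∎

The following family is a truncated creation operator on Fock space, a model familiar from bilinear system theory (Frazho [8]). Let $\phi\in\mathcal S(M,L)$ take values in $\mathbb R^p$. Choose mutually orthogonal subspaces $H_0,\dots,H_\ell,H'$, each spanned by finitely many of the $f_j$, with projections $P_0,\dots,P_\ell,P'$. Take $H_0=\mathbb Rf_m$ and identify $H_r$ with $(\mathbb R^p)^{\otimes r}$.

Put $T_vx=\phi(v)\otimes x$ for $x\in H_r$ with $r<\ell$, and $T_v=0$ on the orthogonal complement of these spaces. Given a contraction $\Theta:H_\ell\to H'$ and a scalar $\chi\in\mathcal S(M,L)$, set

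$$\rho_v=T_v+\chi(v)\,\Theta P_\ell .\tag{B.2}$$

The two terms act on orthogonal subspaces and have orthogonal ranges. Hence $\rho\in\mathcal R(M,L)$. The component $U_t=P_\ell Z_t$ does not depend on $\Theta$, and

$$U_t=\sum_{r=0}^\ell\phi(V_t)\otimes\dots\otimes\phi(V_{t-r+1})\otimes P_{\ell-r}\epsilon_{t-r},\qquad P'Z_t=\chi(V_t)\Theta U_{t-1}+P'\epsilon_t.\tag{B.3}$$

Suppose that the law of $(V_{-1},\dots,V_{-\ell})$ given $V_0=v$ dominates $\nu^{\otimes\ell}$, and put $K=\int\phi\phi^*d\nu$. The terms of $U_{-1}$ are uncorrelated given $V$. Keeping only $r=\ell$ gives

$$\mathbb E[U_{-1}U_{-1}^*\mid V_0=v]\succeq\sigma_mK^{\otimes\ell}.$$

Take $\chi\equiv M$ and $\Theta$ isometric. If $\operatorname{tr}K^{1/b}>1$, Lemma B.1 provides for every large $J$ a family (B.2) with

$$\lambda_J(\Gamma_v)\ge M^2\sigma_mJ^{-b}.\tag{B.4}$$

### Proof of Theorem 3.3

By (2), the map $\rho\mapsto\Gamma_v$ is continuous on $\mathcal O$ in operator norm, uniformly in $v$. So the sets

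$$G_k=\Big\{\rho\in\mathcal O:\ j^{1+s-\eta_j}\inf_{v\in\mathcal V}\lambda_j(\Gamma_v)>k\ \text{ for some }j\Big\}$$

are open. Their intersection is the set in the statement. By Baire's theorem it suffices to show that each $G_k$ is dense.

Let $\rho\in\mathcal O$ and let $P$ be the projection on $f_1,\dots,f_{m-1}$. For large $m$, the family $P\rho P$ is as close as we wish to $\rho$ in $\mathcal C^\beta$. Fix such an $m$ and a small $\delta>0$. Let $\nu$ be $\gamma$ times Lebesgue measure on $Q$. Take $\phi\in\mathcal S(\delta,\delta)$ and $b<1+s$ as in (B.1).

Add to $P\rho P$ the family (B.2) built on $f_m,f_{m+1},\dots$ with $M=L=\delta$. This perturbation has norm at most $c\delta$, whatever $J$ is. The sum is block diagonal, so it lies in $\mathcal O$ and still satisfies (B.4) for all $v\in\mathcal V$. Since $\delta^2\sigma_mJ^{1+s-b-\eta_J}\to\infty$, it lies in $G_k$ for large $J$. ∎

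### Proof of Theorem 3.4

*Upper bound.* Let $1<b<a$ and $q=1/b$. Then $\Phi(q)<1$, because $\Phi$ is nonincreasing, and $\operatorname{tr}C^q<\infty$. Put $\Psi(A)=\mathbb E[\rho_{V_0}A\rho_{V_0}^*]$. If $A=\sum\lambda_jx_jx_j^*$ is a spectral decomposition, then $\Psi(A)=\sum\lambda_jK_{\phi_j}$, where $\phi_j(v)=\rho_vx_j$. McCarthy's inequality gives $\operatorname{tr}\Psi(A)^q\le\Phi(q)\operatorname{tr}A^q$. Since $\Gamma=\sum_{\ell\ge0}\Psi^\ell(C)$,

$$\operatorname{tr}\Gamma^q\le\frac{\operatorname{tr}C^q}{1-\Phi(q)},\qquad\operatorname{tr}\Gamma_v^q\le\operatorname{tr}\Gamma^q+\operatorname{tr}C^q.\tag{B.5}$$

Both operators thus have eigenvalues $O(j^{-b})$, uniformly over the class.

*Lower bound.* The choice $\rho=0$ gives the exponent $\alpha$. Now let $b>b'>a_*$. All eigenvalues of $K_\phi$ are at most $M^2$, so

$$\Phi(1/b)\ge M^{-2(1/b'-1/b)}\,\Phi(1/b')>1 .$$

Projecting a suitable $\phi$ on finitely many eigenvectors of $K_\phi$, we obtain $\phi\in\mathcal S(M,L)$ with values in $\mathbb R^p$, with $K_\phi$ invertible and $\operatorname{tr}K_\phi^{1/b}>1$. Apply (B.4) with $\nu=\mu$ and $m=1$. For the same family, $\lambda_J(\Gamma)\ge\lambda_J(\mathbb EU_0U_0^*)\ge\sigma_1J^{-b}$. ∎

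### Proof of Theorem 3.5: lower bound

We use Assouad's argument in the following form [16]. Suppose that the parameter is a vector of independent uniform signs, and that changing one sign changes the law of the data by a Kullback divergence of at most $1/2$. Then each sign has expected posterior variance at least $1/2$.

*The term $s/(1+s)$.* Take $\rho_v=u(v)f_2f_1^*$. The informative data form an i.i.d. regression,

$$\langle Z_t,f_2\rangle=u(V_t)\langle\epsilon_{t-1},f_1\rangle+\langle\epsilon_t,f_2\rangle,\qquad 0\le t\le n,$$

which is independent of the test point $(V_{n+1},\langle\epsilon_n,f_1\rangle)$. Let $u$ be a signed sum of bumps of height $cN^{-s/2}$ on a grid of $N\asymp n^{1/(1+s)}$ cubes. For small $c$ the family lies in $\mathcal R(M,L)$ and the divergences are at most $1/2$. Thus $\mathfrak R_n\ge cN^{-s}\ge cn^{-s/(1+s)}$.

*Reduction for the other two terms.* Fix $b>a$ and a large $J\le2n+2$. If $b>a_*$, use (B.2) with $m=1$ and the map $\phi$ of the previous proof, leaving $f_2$ outside $H_0,\dots,H_\ell$. Otherwise $b>\alpha$, and we use (B.2) with $\ell=0$, $T=0$ and $H_0=\operatorname{span}(f_3,\dots,f_{J+2})$. In both cases $\ell=O(\log n)$, and $\Sigma=\mathbb EU_0U_0^*$ satisfies $\lambda_J(\Sigma)\ge cJ^{-b}$. Let $e_1,\dots,e_J$ be its leading eigenvectors and $E$ their span.

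Let $\chi\in\mathcal S(M,L)$ be a bump supported in a cube $Q$ of volume $(\log n)^{-2}$, with $\int\chi^2\ge(\log n)^{-c}$. Let $A$ be the event that $V_t\notin Q$ for $n-\ell<t\le n$. Since $K_\phi$ is invertible, $\int_{Q^c}\phi\phi^*\succeq(1-c|Q|)K_\phi$. By (B.3), for large $n$,

$$\mathbb E[\mathbf 1_AU_nU_n^*]\succeq(1-c|Q|)^\ell\,\Sigma\succeq\Sigma/2 .$$

When $\ell=0$ this bound is trivial.

Put a prior on $\Theta$. Reveal to the forecaster all the $V_t$ and all the components of the noise orthogonal to $H'$. By Gaussianity these are independent of the $P'\epsilon_t$. On $A$, the likelihood of $\Theta$ involves only

$$\mathcal D=\big(\chi(V_t)U_{t-1},\,P'Z_t\big)_{0\le t\le n-\ell}.$$

So on $A$ the posterior mean is $\bar\Theta=\mathbb E[\Theta\mid\mathcal D]$. By (B.3), the pair $(\Theta,\mathcal D)$ is independent of $(\mathbf 1_A,U_n,V_{n+1})$. The $H'$-component of the target is $\chi(V_{n+1})\Theta U_n$. Bounding the Bayes risk below by its part on $A$, we get

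$$\mathfrak R_n\ge\frac12\Big(\int\chi^2\Big)\sum_{j\le J}\lambda_j(\Sigma)\,\mathbb E\|(\Theta-\bar\Theta)e_j\|^2.\tag{B.6}$$

*The term $a-1$.* Take $J=\dim H'=2n+2$. Let $\Theta$ be a Haar distributed isometry from $E$ onto $H'$, extended by zero. Let $F$ be the set of vectors of $E$ orthogonal to all the regressors in $\mathcal D$, so that $\dim F\ge n+1$. The posterior is invariant under changing the sign of $\Theta$ on $F$. Hence $\bar\Theta$ vanishes on $F$, and the sum in (B.6) is at least $cJ^{-b}(n+1)\ge cn^{1-b}$.

*The term $a/(1+a)$.* Take $J=\lceil n^{1/(1+b)}\rceil$ and $H'=\mathbb Rf_2$. Let $\Theta$ vanish on the orthogonal complement of $E$, and let $\Theta e_j=\pm u_jf_2$ with independent uniform signs and

$$u_j^2=\min\Big\{\frac1J,\ \frac{\sigma_2}{4(n+1)\lambda_j(\Sigma)}\Big\}.$$

Then $\|\Theta\|\le1$. Changing the $j$-th sign gives a divergence of at most $2(n+1)u_j^2\lambda_j(\Sigma)/\sigma_2\le1/2$. So the sum in (B.6) is at least $c\min(J^{-b},J/n)\ge cn^{-b/(1+b)}$.

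Letting $b\downarrow a$ completes the lower bound. ∎

### Proof of Theorem 3.5: upper bound

We first denoise the observed curves, and then fit a member of the class to the denoised values. The denoising rests on the following lemma, whose martingale argument goes back to Lai and Wei [7].

**Lemma B.2.** *Let $X_1,\dots,X_m$ be predictable Hilbert-valued variables with $\mathbb EX_tX_t^*=\Sigma$ of trace class. Let $y_t=y_t^0+\eta_t$ take values in a Euclidean space. Assume that $\eta_t$ is adapted, centered and independent of the past, with $\mathbb E\|\eta_t\|^2=T$. Let $\widehat y_t$ be the fitted values of the ridge regression of $y$ on $X$ with penalty $\|\cdot\|_{HS}^2$. Then, for every deterministic Hilbert–Schmidt operator $\Theta$,*

$$\sum_t\mathbb E\|\widehat y_t-y_t^0\|^2\le3\Big(\|\Theta\|_{HS}^2+\sum_t\mathbb E\|y^0_t-\Theta X_t\|^2+T\log\det(\mathrm{Id}+m\Sigma)\Big).$$

*Proof.* Let $S_t=\mathrm{Id}+\sum_{r\le t}X_rX_r^*$, and let $\mathbf X$ be the operator with rows $X_t^*$. The smoothing matrix $\mathbf H=\mathbf XS_m^{-1}\mathbf X^*$ satisfies $0\preceq\mathbf H\preceq\mathrm{Id}$ and $\|(\mathrm{Id}-\mathbf H)\mathbf X\|\le1$. Stacking the observations in rows,

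$$\widehat y-y^0=-(\mathrm{Id}-\mathbf H)\mathbf X\Theta^*-(\mathrm{Id}-\mathbf H)(y^0-\mathbf X\Theta^*)+\mathbf H\eta .$$

The first two terms give the first two terms of the bound. For the third, $\|\mathbf H\eta\|_{HS}^2\le\Omega_m$, where $\Omega_t=\|S_t^{-1/2}\sum_{r\le t}X_r\eta_r^*\|^2_{HS}$. Since $S_t$ is predictable and increasing,

$$\mathbb E\Omega_t-\mathbb E\Omega_{t-1}\le T\,\mathbb E\langle X_t,S_t^{-1}X_t\rangle\le T\,\mathbb E[\log\det S_t-\log\det S_{t-1}].$$

Sum over $t$ and use the concavity of $\log\det$. ∎

Fix $1<b<a$ and put $q=1/b$ and $g=b-1$. By Proposition 2.2, $g<s$. Put also $m=\lfloor n/2\rfloor$, $\theta=\theta(b)$ and $\delta=m^{-\theta}$. Constants below are uniform over $\mathcal R(M,L)$.

For a sequence write $\|y\|_m^2=m^{-1}\sum_{t=1}^m\|y_t\|^2$. For a family $D$ write $DZ=(D_{V_t}Z_{t-1})_{1\le t\le m}$ and $\|D\|_\Gamma^2=\int\operatorname{tr}(D_v\Gamma D_v^*)\,dv$.

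**Step 1: denoising.** We construct an estimator $\widehat Y$ with

$$\mathbb E\|\widehat Y-\rho Z\|_m^2\le c\,\delta\log^3m.\tag{B.7}$$

Let $I\le m$ be a power of two, and let $P$ be the projection on $f_I,\dots,f_{2I-1}$. For each of the $O(\log m)$ levels $i$ with $h_i\le m\delta$, put

$$J_i=m\delta I^{b-1}/h_i\ge1,\qquad r_i=\min(I,J_i).$$

We claim that

$$h_i^{-s}J_i^{-b}r_i\le\delta.\tag{B.8}$$

Indeed, let $\vartheta=\theta/(1-\theta)$. The three terms in the definition of $\theta$ give $\vartheta\le s$, $\vartheta\le b$ and $(2-b)\vartheta\le b-1$. Also $m\delta\le h_i(J_i/r_i)r_i^{2-b}$. Therefore

$$\delta^{-1}=(m\delta)^\vartheta\le h_i^s(J_i/r_i)^br_i^{b-1},$$

which is (B.8).

Apply Lemma B.2, in the filtration generated by the whole sequence $V$ and the past of the noise, with

$$y_t=PZ_t,\qquad \eta_t=P\epsilon_t,\qquad X_t=\bigoplus_i(J_i^b/m)^{1/2}\,\psi_i(V_t)\otimes Z_{t-1}.$$

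Here $T\le cI^{1-b}$, and the diagonal blocks of $m\Sigma$ are $J_i^b\,\mathrm{Id}\otimes\Gamma$. Fischer's determinant inequality, the bound $\log(1+x)\le bx^q$ and (B.5) give

$$T\log\det(\mathrm{Id}+m\Sigma)\le cI^{1-b}\sum_ih_iJ_i\le c\,m\delta\log m .$$

Let $\Pi_i$ be the projection on the first $\lfloor J_i\rfloor$ eigenvectors of $\Gamma$. Let $\Theta$ be the operator that represents the map $(v,z)\mapsto\sum_iP\rho^{(i)}_v\Pi_iz$ level by level. By (A.3) and (B.8),

$$\|\Theta\|^2_{HS}=\sum_imJ_i^{-b}\int\|P\rho_v^{(i)}\Pi_i\|^2_{HS}\,dv\le cm\sum_ih_i^{-s}J_i^{-b}r_i\le c\,m\delta\log m .$$

Since $V_t$ is independent of $Z_{t-1}$ and $P$ has rank $I$,

$$\mathbb E\|P\rho^{(i)}_{V_t}(\mathrm{Id}-\Pi_i)Z_{t-1}\|^2\le ch_i^{-s}\min\Big\{I\lambda_{\lfloor J_i\rfloor+1}(\Gamma),\sum_{j>J_i}\lambda_j(\Gamma)\Big\}\le ch_i^{-s}J_i^{-b}r_i\le c\delta .$$

The levels with $h_i>m\delta$ contribute together at most $c(m\delta)^{-s}\le c\delta$ in mean square. Hence $\mathbb E\|y_t^0-\Theta X_t\|^2\le c\delta\log^2m$.

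The mean squared error on each block is thus at most $c\delta\log^2m$, and there are $O(\log m)$ blocks. On the orthogonal complement of the blocks, let $\widehat Y_t$ agree with $Z_t$. This costs at most $\sum_{j>m}\sigma_j\le cm^{1-b}\le c\delta$. So (B.7) holds.

**Step 2: from the sample norm to the population norm.** We show that there are an event $\mathcal A$ and a variable $\zeta\ge0$, with $\mathbb P(\mathcal A^c)\le c/m$ and $\mathbb E\zeta^2\le cm^{-g}\log^{5g}m$, such that on $\mathcal A$

$$\|D\|_\Gamma\le2\|DZ\|_m+\zeta\tag{B.9}$$

for all differences $D$ of two elements of $\mathcal R(M,L)$. The argument combines $\ell^q$ summability of coefficients, as in Cohen, DeVore and Schwab [5], with the Gram matrix method of Cohen, Davenport and Leviatan [4].

Complexify $H$. Let $B_k$ be the Fourier coefficients of $\rho$, and let $\xi_{t,j}=\sigma_j^{-1/2}\langle\epsilon_t,f_j\rangle$. For $\omega=(\ell,k_1,\dots,k_\ell,j)$ put

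$$x_\omega=\sqrt{\sigma_j}\,B_{k_1}\cdots B_{k_\ell}f_j,\qquad F_{\omega,t}=\xi_{t-\ell,j}\prod_{r=1}^\ell e^{2\pi\mathrm ik_r\cdot V_{t+1-r}} .$$

For fixed $t$ the $F_{\omega,t}$ are orthonormal, and (2) reads $Z_t=\sum_\omega x_\omega F_{\omega,t}$. By Parseval's identity and (3), $\sum_k\|B_kx\|^{2q}\le\Phi(q)\|x\|^{2q}$ for every $x$. Consequently

$$\sum_\omega\|x_\omega\|^{2q}\le\frac{\operatorname{tr}C^q}{1-\Phi(q)}.$$

Let $N=m/\log^5m$, and choose $\ell_0=O(\log m)$ with $M^{2\ell_0}\le m^{-g}$. Order the indices with $\ell<\ell_0$ by decreasing $\|x_\omega\|$, and let $\Lambda_i$ consist of the first $\lfloor N/h_i\rfloor$ of them. Put $Z_t^{(i)}=\sum_{\omega\in\Lambda_i}x_\omega F_{\omega,t}$. The last display and the choice of $\ell_0$ give

$$\|Z_t-Z_t^{(i)}\|_2^2\le c(N/h_i)^{-g}\quad\text{for all }i\ge0.$$

For $\omega\in\Lambda_0$ let $i(\omega)=\max\{i:\omega\in\Lambda_i\}$, and form the vector

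$$W_t=\big(\psi_{i(\omega)}(V_t)F_{\omega,t-1}\big)_{\omega\in\Lambda_0}.$$

It satisfies $\mathbb EW_tW_t^*=\mathrm{Id}$. Since the $\mathcal P_i$ are nested, there is a linear map $G_D$ with $\sum_iD^{(i)}_{V_t}Z^{(i)}_{t-1}=G_DW_t$ for all $t$. By (A.3), uniformly in $D$,

$$\|D_{V_t}Z_{t-1}-G_DW_t\|\le R_t:=c\sum_ih_i^{-s/2}\|Z_{t-1}-Z_{t-1}^{(i)}\| .$$

Moreover $\|R_t\|_2\le cN^{-g/2}$, because $g<s$.

We have $\sum_\omega h_{i(\omega)}\le\sum_ih_i|\Lambda_i|\le cN\log m$. So $W_t$ has dimension at most $cN\log m$, and $|W_t|^2\le cN\log m\cdot\max\xi^2$, where the maximum is over at most $N$ standard Gaussian variables. Replace $W_t$ by zero when this maximum exceeds $20\log m$, an event of probability at most $2m^{-9}$. The truncated vector has squared norm at most $cm/\log^3m$. By the Cauchy–Schwarz inequality, its second moment is at least $\mathrm{Id}/2$ for large $m$.

Within one residue class of $t$ modulo $\ell_0$, these vectors are i.i.d. Apply the matrix Chernoff bound to each class and add the results. Outside an event of probability at most $\ell_0\,m\,e^{-c\log^2m}$, we obtain

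$$\frac1m\sum_{t=1}^mW_tW_t^*\succeq\frac14\,\mathrm{Id}.$$

Let $\mathcal A$ be the event that this holds. On $\mathcal A$,

$$\|D\|_\Gamma\le\|G_D\|_{HS}+\|R_1\|_2\le2\|G_DW\|_m+\|R_1\|_2\le2\|DZ\|_m+2\|R\|_m+\|R_1\|_2 .$$

This is (B.9), with $\zeta=2\|R\|_m+\|R_1\|_2$.

**Step 3: the predictor.** Fix a sequence in $\mathcal R(M,L)$ that is dense for the supremum norm. Let $\widehat\rho$ be its first element that minimizes $\rho'\mapsto\|\widehat Y-\rho'Z\|_m$ up to $1/m$. Then

$$\|(\widehat\rho-\rho)Z\|_m\le2\|\widehat Y-\rho Z\|_m+1/m .$$

Off $\mathcal A$ we use $\|\widehat\rho-\rho\|^2_\Gamma\le4\operatorname{tr}\Gamma$. Since $\theta\le\min(g,1)$, (B.7) and (B.9) give

$$\mathbb E\|\widehat\rho-\rho\|_\Gamma^2\le c\,m^{-\theta}(\log m)^{c}.$$

Predict by $\widehat Z=\widehat\rho_{V_{n+1}}Z_n$. Write $Z_n=Z_n'+\rho_{V_n}\cdots\rho_{V_{m+1}}Z_m$. The variables $Z_n'$, $V_{n+1}$ and $\widehat\rho$ are independent, and the covariance of $Z_n'$ is at most $\Gamma$. Hence

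$$\mathbb E\|\widehat Z-\rho_{V_{n+1}}Z_n\|^2\le2\,\mathbb E\|\widehat\rho-\rho\|_\Gamma^2+cM^{n}\le c\,n^{-\theta(b)}(\log n)^c .$$

Letting $b\uparrow a$ completes the proof. ∎

## References

[1] P. Benner, T. Breiten, Low rank methods for a class of generalized Lyapunov equations and related issues, Numer. Math. 124 (2013).

[2] M. Sh. Birman, M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1977).

[3] D. Bosq, Linear Processes in Function Spaces, Springer, 2000.

[4] A. Cohen, M. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013).

[5] A. Cohen, R. DeVore, C. Schwab, Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs, Found. Comput. Math. 10 (2010).

[6] J. Cugliari, Conditional Autoregressive Hilbertian processes, arXiv:1302.3488 (2013).

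[7] T. L. Lai, C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982).

[8] A. E. Frazho, A shift operator approach to bilinear system theory, SIAM J. Control Optim. 18 (1980).

[9] M. Griebel, G. Li, On the decay rate of the singular values of bivariate functions, SIAM J. Numer. Anal. 56 (2018).

[10] S. Guillas, Doubly stochastic Hilbertian processes, J. Appl. Probab. 39 (2002).

[11] A. Mas, A. Roche, Minimax prediction in the Functional Autoregressive Model, arXiv:2607.04823 (2026).

[12] C. A. McCarthy, $c_p$, Israel J. Math. 5 (1967).

[13] M. R. Opmeer, Decay of Hankel singular values of analytic control systems, Systems Control Lett. 59 (2010).

[14] T. Sarkar, A. Rakhlin, M. Dahleh, Data driven estimation of stochastic switched linear systems of unknown order, arXiv:1909.04617 (2019).

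[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[16] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
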